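# Optimal Clock Synchronization Error Under Exponential Delays: A Random-Resistor Law for Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the smallest mean-square error (MSE) with which a network can synchronize its clocks by two-way time-stamp exchange when random delays are exponential and fixed delays are calibrated. The Cramér-Rao bound does not apply to this model. Replace each packet by a resistor whose resistance is the square of its random delay. We prove that the minimax MSE of a node's offset is comparable to the expected effective resistance between that node and the reference. The constants do not depend on the size or topology of the network, the link rates, or the number of exchanges. A matrix version covers joint skew and offset estimation in the first-order clock model. We also give an equivalent deterministic formula, and a totally asynchronous algorithm that attains the optimal order on regular edge-transitive networks.

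**Index Terms.** Clock synchronization, exponential delay, effective resistance, minimax estimation, asynchronous algorithm.

## I. Introduction

Sensor nodes synchronize their clocks by exchanging time stamps with their neighbors, and random packet delays limit the accuracy they can reach. To judge a protocol, one needs to know this limit for the network at hand.

Earlier work divides according to the delay model. For Gaussian delays the benchmark is the Cramér-Rao bound (CRB), which for offsets is an effective resistance [2], [3]. Du and Wu [1] proposed asynchronous belief propagation for joint skew and offset estimation, with the aim of reaching the CRB on any topology.

Queueing delays, however, are nonnegative, and their standard model is exponential. The support of the data then depends on the clocks, and the CRB is unavailable. Maximum likelihood and minimax estimators are known for two nodes [4], [5], and network-wide algorithms are given in [6], [7]. These works do not determine how the optimal error depends on the topology.

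In statistics, the problem is a regression with non-regular errors. Fixed-dimensional asymptotics and Hellinger lower bounds appear in [8], [9]. Yi and Neykov [10] give non-asymptotic bounds for uniform noise that nearly match for certain designs. To our knowledge, no earlier result determines the risk up to absolute constants on every network.

The contributions of this paper are the following.

1) The main result, Theorem 3, is a replacement for the CRB. Treat each packet as a resistor equal to its squared random delay, and let $R_i$ be the effective resistance between node $i$ and the reference. Then, on every network,
$$\tfrac14\,\mathbb E R_i\ \le\ \text{minimax MSE of the offset of node } i\ \le\ C\,\mathbb E R_i ,$$
with $C$ an absolute constant. The theorem also covers skews and Gamma delays.

2) Theorem 2 expresses the same limit through a deterministic matrix equation. Unlike Fisher information, this equation needs a sum over *pairs* of packets. The theorem shows that larger groups affect only the constant.

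3) Theorem 1 gives a totally asynchronous estimator. On edge-transitive networks of degree $\Delta$ with $N$ exchange rounds it has the optimal order, which is smaller than the Gaussian CRB by a factor of order $\Delta N$.

Several tools are borrowed. The upper bound uses the Brascamp-Lieb inequality [13], [14] and the golfing scheme of Gross [15]. The lower bound uses the van Trees argument [17], a property of the logarithmic barrier known as strong self-concordance [18], and successive projections as in the randomized Kaczmarz method [16]. The algorithm is related in spirit to recursive consistent estimation [19].

Section II gives the model and Section III the estimators. Section IV proves the main results, Section V works out two examples, and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $B(v,r)$ is a closed ball, $\preceq$ is the positive semidefinite order, and $\ln_+=\max(\ln,0)$. For a random vector, $\|X\|=(\mathbb E|X|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $X\asymp Y$ means $cY\preceq X\preceq CY$.

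## II. System Model

Consider a connected network on nodes $1,\dots,M$. Node $i$ has clock $c_i(t)=\alpha_it+\theta_i$, and node 1 is the reference, with $\alpha_1=1$ and $\theta_1=0$. As in [1], each link performs $N$ rounds of two-way exchange.

A packet $e$ sent from $i$ to $j$ at time $t$ has a fixed delay $d_{i,j}$ and a random delay $w_e$. Its two time stamps differ by
$$(\theta_j-\theta_i)+(\alpha_j-\alpha_i)t+\alpha_j(d_{i,j}+w_e).$$
We use the first-order model, in which the last $\alpha_j$ is replaced by 1 and $t$ by the nominal epoch $t_n$ of the round. This model is exact when there is no skew. In contrast with [1], we take $d_{i,j}$ to be known.

Let $w_e=z_e/\lambda_{i,j}$, with known rates $\lambda_{i,j}=\lambda_{j,i}$. The $z_e$ are independent, with density $f(z)\propto z^{p-1}e^{-z}$ on $z>0$, where $p\ge1$. Exponential delays correspond to $p=1$.

Collect the unknown $\theta_i$ and $\alpha_i-1$ in a vector $x\in\mathbb R^D$. Subtracting $d_{i,j}$ and multiplying by $\lambda_{i,j}$ gives
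$$y_e=a_e^Tx+z_e,\qquad a_{\bar e}=-a_e, \tag{1}$$
where $\bar e$ is the other packet in the round of $e$. The vectors $a_e$ are nonzero and are assumed to span $\mathbb R^D$. Sections III-A and IV hold for any finite family with these properties.

Define
$$H=\sum_e\frac{a_ea_e^T}{z_e^2},\qquad G=H^{-1}. \tag{2}$$
When only offsets are unknown, $H$ is the grounded Laplacian of the network in which packet $e$ has resistance $w_e^2$. The diagonal entries of $G$ are then the resistances $R_i$.

## III. Optimal and Asynchronous Estimation

### A. Minimax Framework

Let $\hat x$ be the posterior mean under a flat prior, that is, the Pitman estimator. Its error $\hat x-x$ is the mean of the density
$$\delta\mapsto \text{const}\cdot\prod_e f(z_e-a_e^T\delta). \tag{3}$$
This density is supported on a polytope that contains 0 and has diameter $O(|z|)$. Hence
$$S=\mathbb E(\hat x-x)(\hat x-x)^T$$
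is finite and does not depend on $x$. The next fact is classical.

**Lemma 1.** For each $u$, the minimax MSE for estimating $u^Tx$ equals $u^TSu$. It is also the limit, as $\tau\to0$, of the Bayes risk under the prior $\mathcal N(0,\tau^{-1}I)$.

*Proof:* The Bayes risk is at most the minimax MSE, which is at most $u^TSu$. Write $x=g/\sqrt\tau$ with $g$ standard Gaussian. The Bayes error is the mean of (3) reweighted by $\exp(-|g+\sqrt\tau\delta|^2/2)$. Since the polytope is bounded, this error converges almost surely to the mean of (3). Fatou's lemma completes the proof. ■

### B. Asynchronous Update

In this subsection $p=1$ and all links use the same epochs. Put
$$J_0=\sum_ea_ea_e^T,\qquad \chi=\max_e a_e^TJ_0^{-1}a_e\le1 .$$
The matrix $J_0^{-1}$ is both the least-squares covariance and the CRB for Gaussian delays of the same variance.

Choose an integer $\kappa\ge1$ with $2^\kappa\ge\log_2(1/\chi)$. The receiver of packet $e$ appends simulated unit exponential spacings to $y_e$, obtaining a unit-rate Poisson process on $(a_e^Tx,\infty)$. It colors the points independently, with probabilities $\pi_0=2^{-\kappa}$ and $\pi_k=2^{k-\kappa-1}$ for $1\le k\le\kappa$.

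Let $y_e^0$ be the first point of color 0, and let $n_e^{(k)}$ count the points of color $k$ below $a_e^Tx^{(k)}$, where
$$x^{(1)}=J_0^{-1}\sum_ea_ey_e^0,\qquad x^{(k+1)}=x^{(k)}-\frac2{\pi_k}J_0^{-1}\sum_ea_en_e^{(k)} . \tag{4}$$

The nodes apply each $J_0^{-1}$ by block Jacobi iteration. All stages run concurrently, using whatever estimates and counts have arrived from neighbors. A schedule is *totally asynchronous* if every node updates infinitely often and every outdated value eventually ceases to be used.

**Theorem 1.** Almost surely, under every totally asynchronous schedule, the output converges to $x^{(\kappa+1)}$. This estimator is unbiased, and its covariance is at most $128\chi J_0^{-1}$.

*Proof:* We have $J_0=2L\otimes\sum_nh_nh_n^T$. Here $L$ is the grounded Laplacian with weights $\lambda_{i,j}^2$, and $h_n=(1,t_n)^T$, or $h_n=1$ for offsets alone. The Jacobi iteration matrix is therefore nonnegative with spectral radius below 1. For a fixed right-hand side, such an iteration converges under total asynchronism [20, Sec. 6.3].

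Almost surely, no point of color $k$ equals $a_e^Tx^{(k)}$. So if stage $k$ converges, its counts are eventually constant, and stage $k+1$ converges too.

Let $\delta=x^{(k)}-x$. Given the earlier colors, the $n_e^{(k)}$ are independent Poisson variables with means $\pi_k\max(a_e^T\delta,0)$. Pairing $e$ with $\bar e$ shows that $x^{(k+1)}$ has conditional mean $x$ and conditional covariance
$$\frac2{\pi_k}J_0^{-1}\Big(\sum_e|a_e^T\delta|\,a_ea_e^T\Big)J_0^{-1}.$$
Also, $x^{(1)}$ is unbiased because $\sum_ea_e=0$. Thus $\operatorname{Cov}x^{(k)}\preceq g_kJ_0^{-1}$, where $g_1=4^\kappa$ and $g_{k+1}=2\sqrt{g_k\chi}/\pi_k$. Induction gives
$$g_k\le4^{\kappa-k+4}\chi^{1-2^{1-k}},$$
so $g_{\kappa+1}\le128\chi$. ■

## IV. Estimation Error Analysis

We take $p=1$ until Theorem 3. For $\Sigma\succ0$, put $|a|_\Sigma=(a^T\Sigma a)^{1/2}$, $\sigma_e=|a_e|_\Sigma$ and $v_e=a_e/\sigma_e$. Define $J(\Sigma)=J_1+J_2$ by
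$$J_1=\sum_e\sigma_ev_ev_e^T,\qquad 
J_2=\sum_{e,e'}\sigma_e\sigma_{e'}\ln_+\!\Big(\frac1{|v_e-v_{e'}|_\Sigma}\Big)(v_e-v_{e'})(v_e-v_{e'})^T, \tag{5}$$
where terms with $v_e=v_{e'}$ are zero. Without $J_2$, the equation $J(\Sigma)=\Sigma^{-1}$ defines the $\ell_1$ Lewis weights [12]. We shall show that a solution of the full equation satisfies
$$c\Sigma\preceq\mathbb EG\preceq4S\preceq C\Sigma .$$

In Lemmas 2–5 we assume $J(\Sigma)\preceq\Sigma^{-1}$ and choose coordinates in which $\Sigma=I$. Let $\mu$ be the measure that puts mass $\sigma_e$ at $v_e$ for each $e$. It is a symmetric measure on the unit sphere, and $\int vv^Td\mu=J_1\preceq I$. Hence, for every unit vector $q$ and scalar function $b$,
$$\int(v^Tq)^2d\mu\le1,\qquad \mu(B(q,1))\le4,\qquad \Big|\int b(v)\,v\,d\mu\Big|^2\le\int b^2d\mu . \tag{6}$$

### A. Upper Bound

We first group packets whose directions nearly coincide, using a covering argument of Cartan type.

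**Lemma 2.** The support of $\mu$ has a partition into cells, invariant under $v\mapsto-v$, with the following properties.

Property i): Each cell has diameter at most $1/4$.

Property ii): If $J_2'$ is the part of $J_2$ from pairs in a common cell, then $J_2\preceq J_2'+260J_1$.

*Proof:* Link two atoms at distance $r\le1/8$ if the ball of radius $r$ around at least one of them has mass at least $65r$. The cells are the connected components.

Suppose a chain of links starting at $v_0$ leaves $B(v_0,1/4)$, and stop it at its first exit. The balls certifying these links lie in $B(v_0,1/2)$. The map $v\mapsto|v-v_0|$ sends a ball of radius $r$ into an interval of length $2r$, and these intervals cover $[0,1/4]$. In a minimal subcover no point lies in three intervals, so no point lies in three of the corresponding balls. Then (6) gives
$$65/8\le65\sum r\le2\cdot4,$$
a contradiction. This proves i).

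For an atom $v$ and $r\le1$, the atoms of $B(v,r)$ outside the cell of $v$ have mass at most $65r$. Indeed, the farthest of them is not linked to $v$, and (6) covers the case where its distance exceeds $1/8$. Integrating against $dr/r$ gives
$$\int_{v'\notin\text{cell of }v}\ln_+(1/|v-v'|)\,\mu(dv')\le65 .$$
Property ii) now follows from
$$(v-v')(v-v')^T\preceq2vv^T+2v'v'^T. \tag{7}$$
■

We use the Brascamp-Lieb inequality [13], [14] in the following form. Suppose $X$ has density proportional to $e^{-V}$ on an open convex set, where $V$ is $C^2$ and $\nabla^2V\succ0$. Then
$$\operatorname{Var}(u^TX)\le\mathbb E\,u^T\nabla^2V(X)^{-1}u . \tag{8}$$
It remains true if $V-\tau|x|^2/2$ is convex for some $\tau>0$ and $V$ is $C^2$ only outside a closed null set. To see this, mollify $V$ on relatively compact convex subsets and pass to the limit. The integrand on the right stays below $|u|^2/\tau$.

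**Lemma 3.** If $\beta I\preceq J(I)\preceq I$ with $\beta>0$, then $S\preceq C\beta^{-5}I$.

*Proof:* The likelihood of (1) is constant on its support, so (8) cannot be applied to it usefully. We create curvature by adding noise that is shared within each cell.

*Step 1: one noisy copy.* Select one cell $\mathcal C$ from each opposite pair. Draw independent variables $\xi_{\mathcal C}$ with the logistic distribution function $F(\xi)=1/(1+e^{-\xi})$. For $v_e\in\mathcal C$, retain only
$$Y_e=y_e/\sigma_e+\xi_{\mathcal C},\qquad Y_{\bar e}=y_{\bar e}/\sigma_e-\xi_{\mathcal C}.$$
Define
$$U^+=\min_{v_e\in\mathcal C}(Y_e-v_e^Tx),\qquad U^-=\max_{v_e\in\mathcal C}(-Y_{\bar e}-v_e^Tx),\qquad \ell=U^+-U^- .$$
The product of the exponential factors of $e$ and $\bar e$ depends on neither $x$ nor $\xi_{\mathcal C}$. So the likelihood of the cell vanishes unless $\ell>0$, and there it is proportional to
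$$F(U^+)-F(U^-)=F(U^+)\,F(-U^-)\,(1-e^{-\ell}).$$
Each factor is an increasing log-concave function of a concave function of $x$. The negative log-likelihood is therefore convex. Off finitely many hyperplanes, its Hessian is at least
$$F'(U^+)\,v_+v_+^T+\frac{\delta\delta^T}{4\sinh^2(\ell/2)},\qquad \delta=v_+-v_-, \tag{9}$$
where $v_\pm$ are the vectors attaining $U^\pm$.

At the true $x$ we have $U^\pm=\xi_{\mathcal C}\pm s_\pm$. The variables $s_\pm$ are exponential with rate $w=\mu(\mathcal C)\le4$, and $v_\pm$ have law $\mu|_{\mathcal C}/w$. These four variables and $\xi_{\mathcal C}$ are independent. The matrix (9) is at least $T_{\mathcal C}/10$, where
$$T_{\mathcal C}=\mathbf 1\{|\xi_{\mathcal C}|\le1,\ s_+\le1\}\,v_+v_+^T+\mathbf 1\{|\delta|\le\ell\le1\}\,\frac{\delta\delta^T}{\ell^2}\ \preceq\ 2I .$$

Let $T=\sum_{\mathcal C}T_{\mathcal C}$ and $\bar T=\mathbb ET$. The variable $\ell=s_++s_-$ has density $w^2\ell e^{-w\ell}$. Integration therefore gives
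$$c(J_1+J_2')\preceq\bar T\preceq J_1+J_2' .$$
By Lemma 2, $c\beta I\preceq\bar T\preceq I$. Independence of the cells gives $\mathbb ET^2\preceq\bar T^2+2\bar T\preceq3\bar T$. Consequently, for every $q$,
$$\mathbb E|q-Tq/3|^2\le|q|^2-q^T\bar Tq/3\le(1-c\beta)|q|^2 . \tag{10}$$

*Step 2: many copies.* Let $\nu_j=1/(j(j+1))$ for $j\le m$, and let $\nu_{m+1}=1/(m+1)$. These rates sum to 1. We may thus write each $y_e$ as the minimum of $m+1$ observations whose noises are independent exponentials of rates $\nu_j$.

As a function of $x$, the likelihood of all these observations is proportional to that of $y$. Revealing them does not change the Bayes risk, and adding noise to them cannot decrease it.

After multiplication by $\nu_j$, copy $j$ is model (1) with parameter $\nu_jx$. Apply Step 1 independently to the first $m$ copies and discard the last. Under the prior of Lemma 1, the Hessian of the negative log-posterior at the true $x$ is at least
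$$K=\tau I+\frac1{10}\sum_{j\le m}\nu_j^2T_j ,$$
where the $T_j$ are independent copies of $T$. Averaging (8) over the data bounds the Bayes risk by $\mathbb E\,u^TK^{-1}u$.

Set $q_1=u$ and $q_{j+1}=q_j-T_jq_j/3$. Then $u=\sum_{j\le m}T_jq_j/3+q_{m+1}$, and the Cauchy-Schwarz inequality gives
$$u^TK^{-1}u\le\frac{10}9\sum_{j\le m}\nu_j^{-2}q_j^TT_jq_j+\frac{|q_{m+1}|^2}{\tau}.$$
Since $q_j$ is independent of $T_j$, (10) bounds the expectation by
$$\Big(C\sum_{j\ge1}j^4(1-c\beta)^{j-1}+\frac{(1-c\beta)^m}\tau\Big)|u|^2 .$$
Let $m\to\infty$ and then $\tau\to0$, and apply Lemma 1. ■

### B. Lower Bound

Regard $z_e/\sigma_e$ as the first point of a Poisson process of rate $\sigma_e$, and mark the points of this process with $v_e$. Together these processes form a Poisson process $\eta$ of points $(v,s)$, with intensity $\mu(dv)\,ds$. We call $s$ the *level* of the point. By (2),
$$H\preceq\sum_{(v,s)\in\eta}vv^T/s^2 . \tag{11}$$

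To bound $u^TGu$ from below, we construct a vector near $u$ that is almost orthogonal to all points of small level. We begin with one band of levels.

A superscript $g$ means that the point $g$ has been added to $\eta$. For a Poisson process with intensity $\nu$, the Mecke formula [21, Ch. 4] states that
$$\mathbb E\sum_{g\in\eta}\Psi(g,\eta)=\int\mathbb E\Psi(g,\eta^g)\,\nu(dg).$$
Its multivariate form gives, for a function $k$ and a symmetric function $h$,
$$\mathbb E\Big|\sum_gk(g)\Big|^2=\int|k|^2+\Big|\int k\Big|^2,\qquad
\mathbb E\Big|\sum_{\{g,g'\}}h(g,g')\Big|^2=\frac12\iint|h|^2+\int\Big|\int h\Big|^2+\frac14\Big|\iint h\Big|^2, \tag{12}$$
with all integrals taken against $\nu$.

**Lemma 4.** Let $0<r\le1/2$, $\gamma=r^{1/16}$ and $\mathcal B=(r^{3/2},r]$. Put
$$\Gamma_r=\ln(1/r)\iint_{|v-v'|\le\gamma}(v-v')(v-v')^T\,\mu(dv)\mu(dv').$$
There is a random matrix $Q$, depending only on the points with level in $\mathcal B$, that has the following properties for every unit vector $q$.

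Property iii): $\mathbb E|Qq|^2\le Cr$.

Property iv): $\int\mathbb E|(Q^{(v,s)}-Q)q|^2\mu(dv)\le C$ for each $s\in\mathcal B$.

Property v): $\displaystyle\mathbb E\sum_{(v,s)\in\eta,\ s\in\mathcal B}s^{-2}\big(v^T(I-Q)q\big)^2\le Cr^{1/8}+Cq^T\Gamma_rq$.

*Proof:* For points $g=(v,s)$ and $g'=(v',s')$, put $\rho=v^Tv'$ and $\Pi_g=vv^T$. Call the points *close* if $|v-v'|\le\gamma$ or $|v+v'|\le\gamma$.

If they are close, let $\Pi_{gg'}$ be the projection $\Pi_g$ or $\Pi_{g'}$ of the point with the smaller level. Otherwise $1-\rho^2\ge\gamma^2/2$, and we let $\Pi_{gg'}$ be the orthogonal projection onto their span:
$$\Pi_{gg'}=\frac{vv^T+v'v'^T-\rho(vv'^T+v'v^T)}{1-\rho^2}.$$
Summing over the points of the band, define
$$Q=\sum_g\Pi_g+\tilde Q,\qquad \tilde Q=\sum_{\{g,g'\}}(\Pi_{gg'}-\Pi_g-\Pi_{g'}).$$

Let $h=(\Pi_{gg'}-\Pi_g-\Pi_{g'})q$. In both cases we can write $h=bv+b'v'$ with
$$|b+\rho\,v'^Tq|+|b'+\rho\,v^Tq|\le C\gamma^{-2}\rho^2\big(|v^Tq|+|v'^Tq|\big). \tag{13}$$
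For close points this uses $\rho^2\ge1/4$.

Fix the two levels. We have $\int\rho^2d\mu\le1$ in either variable, and $\int\rho\,v'^Tq\,\mu(dv')=v^TJ_1q$. So (13) and the Cauchy-Schwarz inequality give
$$\iint b^2\,d\mu\,d\mu+\int\Big(\int b\,\mu(dv')\Big)^2\mu(dv)\le C\gamma^{-4}.$$
The same bound holds for $b'$ with the variables exchanged. The last inequality of (6) then yields
$$\iint|h|^2d\mu\,d\mu+\int\Big|\int h\,d\mu\Big|^2d\mu+\Big|\iint h\,d\mu\,d\mu\Big|^2\le C\gamma^{-4}, \tag{14}$$
for either order of integration in the middle term.

The band has length at most $r$. Hence (12) and (14) give
$$\mathbb E|\tilde Qq|^2\le C\gamma^{-4}r^2=Cr^{7/4},\qquad \mathbb E\Big|\sum_g\Pi_gq\Big|^2\le2r . \tag{15}$$
This proves iii).

Adding $g'$ changes $Qq$ by $\Pi_{g'}q+\sum_gh(g,g')$. By (12) and (14), its second moment, integrated over $v'$, is at most $2+C\gamma^{-4}r$. This proves iv).

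For v), the definition of $Q$ gives
$$v'^T(I-Q^{g'})q=\sum_gv'^T(I-\Pi_{gg'})q-v'^T\tilde Qq . \tag{16}$$
By the Mecke formula, we must integrate the second moment of (16) against $s'^{-2}\mu(dv')\,ds'$. By (15), the last term contributes at most $Cr^{-3/2}r^{7/4}=Cr^{1/4}$.

A summand in (16) vanishes unless $g$ is close to $g'$ and $s<s'$. In that case it equals $(v'-\rho v)^Tq$. Such points have total intensity at most $8r$, so by (12) the sum has second moment at most
$$Cs'\int_{v\text{ close to }v'}\big((v'-\rho v)^Tq\big)^2\mu(dv).$$
By symmetry of $\mu$, it suffices to consider $|v-v'|\le\gamma$. There $v'-\rho v=(v'-v)+(1-\rho)v$, with $1-\rho\le\gamma^2/2$. Since $\int_{\mathcal B}ds'/s'=\frac12\ln(1/r)$, the sum contributes at most $Cq^T\Gamma_rq+C\gamma^4\ln(1/r)$. This proves v). ■

Applying Lemma 4 to successive bands leaves an error of constant size at each band boundary, and these errors would accumulate. We make them summable by averaging over the position of the boundaries.

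**Lemma 5.** If $J(I)\preceq I$, then $\mathbb EG\succeq cI$.

*Proof:* Fix a unit vector $u$. For $\omega\in[0,1)$, put
$$r_k=\exp\big(-\Lambda(3/2)^{k+\omega}\big)\quad(k\ge0),\qquad r_{-1}=\infty,$$
where $\Lambda$ is a large absolute constant. Let $Q_k$ be the matrix of Lemma 4 for the band $(r_{k+1},r_k]$. These matrices are independent, and almost surely only finitely many are nonzero.

Define
$$\varphi_0=u,\qquad\varphi_{k+1}=(I-Q_k)\varphi_k,\qquad W_k=I-\cdots(I-Q_{k+1})(I-Q_k).$$
The limit of the $\varphi_k$ is $\varphi_\infty=(I-W_k)\varphi_k$. For large $\Lambda$ we have $\sum_{j\ge k}\sqrt{r_j}\le2\sqrt{r_k}$. By independence and property iii), we may fix $\Lambda$ so that
$$\sum_k\|\varphi_{k+1}-\varphi_k\|\le\frac12,\qquad \|W_kq\|\le C\sqrt{r_k}\,|q|\quad\text{for all }q. \tag{17}$$

Put $\varphi=\int_0^1\varphi_\infty\,d\omega$. Then $\mathbb E\,u^T\varphi\ge1/2$. We show next that $\mathbb E\,\varphi^TH\varphi\le C$.

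For a point $g=(v,s)$ with $r_k<s\le r_{k-1}$, write
$$v^T\varphi_\infty=X_\omega(g)-Z_\omega(g),\qquad X_\omega(g)=v^T\varphi_k,\quad Z_\omega(g)=v^TW_k\varphi_k .$$
Let $\|X\|_*^2=\mathbb E\sum_{g\in\eta}X(g)^2/s^2$. By (11), it suffices to bound the averages of $X_\omega$ and $Z_\omega$ in this norm.

*The term $X_\omega$.* Property v), together with (6) for levels above $r_0$, gives
$$\|X_\omega\|_*^2\le\frac1{r_0}+C\sum_kr_k^{1/8}+C\sum_k\mathbb E\,\varphi_k^T\Gamma_{r_k}\varphi_k .$$
A pair $v,v'$ enters $\Gamma_{r_k}$ only if $\ln(1/r_k)\le16\ln(1/|v-v'|)$. The numbers $\ln(1/r_k)$ grow with ratio $3/2$, so
$$\sum_k\Gamma_{r_k}\preceq48J_2\preceq48I .$$
Expand $\varphi_k$ into its increments and apply Minkowski's inequality:
$$\Big(\sum_k\mathbb E\,\varphi_k^T\Gamma_{r_k}\varphi_k\Big)^{1/2}\le\sqrt{48}\Big(1+\sum_j\|\varphi_{j+1}-\varphi_j\|\Big).$$
By (17), $\|X_\omega\|_*\le C$ for every $\omega$.

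*The term $Z_\omega$.* Fix $s\in(r_k,r_{k-1}]$ and add the point $g=(v,s)$. The matrix $W_k$ is unchanged and is independent of $(\varphi_k,\varphi_k^g)$. By (6), (17) and property iv),
$$\int\mathbb E(v^TW_k\varphi_k^g)^2\mu(dv)\le2\|W_k\varphi_k\|^2+2\int\|W_k(\varphi_k^g-\varphi_k)\|^2\mu(dv)\le Cr_k .$$
Write $r(s,\omega)$ for this $r_k$, the largest boundary below $s$. The Mecke formula and Minkowski's inequality give
$$\Big\|\int_0^1Z_\omega\,d\omega\Big\|_*^2\le C\int_0^\infty\Big(\int_0^1\sqrt{r(s,\omega)}\,d\omega\Big)^2\frac{ds}{s^2}. \tag{18}$$

Levels $s>e^{-3\Lambda/2}$ contribute at most $C$. For smaller $s$, we have $r(s,\omega)=s^{(3/2)^U}\le s^{1+0.4U}$, where $U$ is uniform on $(0,1]$ when $\omega$ is uniform. Therefore
$$\int_0^1\sqrt{r(s,\omega)}\,d\omega\le\frac{5\sqrt s}{\ln(1/s)}.$$
Since $1/(s\ln^2(1/s))$ is integrable at 0, (18) is at most $C$.

We have shown that $\mathbb E\,\varphi^TH\varphi\le C$. The Cauchy-Schwarz inequality now gives
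$$\tfrac14\le(\mathbb E\,u^T\varphi)^2\le\mathbb E[u^TGu]\;\mathbb E[\varphi^TH\varphi]\le C\,\mathbb E\,u^TGu .$$
■

### C. The Optimal Error

We return to general coordinates. The two bounds are joined by the following inequality of Cramér-Rao type, which is proved in the Appendix for every $p\ge1$:
$$S\succeq\frac{\mathbb EG}{p+3}. \tag{19}$$

**Theorem 2.** Let $p=1$. The equation $J(\Sigma)=\Sigma^{-1}$ has a positive definite solution, and every solution satisfies $S\asymp\Sigma$. More generally, if $\beta\Sigma^{-1}\preceq J(\Sigma)\preceq\Sigma^{-1}$ with $\beta>0$, then
$$c\Sigma\preceq\mathbb EG\preceq4S\preceq C\beta^{-5}\Sigma . \tag{20}$$

*Proof:* The three inequalities in (20) are Lemma 5, (19) and Lemma 3. It remains to prove existence.

Let $J_0=\sum_ea_ea_e^T$, and consider the compact convex set
$$\{\Sigma:\ \epsilon J_0^{-1}\preceq\Sigma\preceq J_0^{-1}\}.$$
On this set $J$ is continuous and $\sigma_e\le1$, so $J(\Sigma)\succeq J_0$. Each $\sigma_e$, and each nonzero $|v_e-v_{e'}|_\Sigma$, is at least $\sqrt\epsilon$ times a positive number depending only on the family $(a_e)$. By (7),
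$$J(\Sigma)\preceq O\big(\epsilon^{-1/2}\ln(1/\epsilon)\big)J_0\preceq\epsilon^{-1}J_0$$
for small $\epsilon$. Hence $\Sigma\mapsto J(\Sigma)^{-1}$ maps the set into itself, and Brouwer's theorem provides a fixed point. ■

**Theorem 3.** There is an absolute constant $C$ such that every model (1) with exponential delays satisfies
$$\tfrac14\,\mathbb EG\ \preceq\ S\ \preceq\ C\,\mathbb EG .$$
For Gamma delays of shape $p>1$,
$$\frac{\mathbb EG}{p+3}\preceq S\preceq\frac{\mathbb EG}{p-1}.$$

*Proof:* The lower bounds are (19). For $p=1$, apply (20) to a solution of $J(\Sigma)=\Sigma^{-1}$. For $p>1$, the negative log-posterior under the prior of Lemma 1 has Hessian $(p-1)H+\tau I$ at the true $x$. Apply (8), average over the data, and let $\tau\to0$. ■

As $p\to\infty$, the standardized delays become Gaussian. Both bounds are then asymptotic to $pJ_0^{-1}$, so the Gaussian CRB is recovered with its exact constant.

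## V. Examples

All link rates equal 1 in this section.

**Regular networks.** Let the graph be simple, $\Delta$-regular and edge-transitive, such as a square torus, a hypercube or a complete graph. Estimate skews and offsets from $N\ge2$ equally spaced epochs running from $-1$ to $1$. Try
$$\Sigma=\epsilon^2(\Delta N^2)^{-1}L^{-1}\otimes I_2 .$$
With unit resistors, every link has effective resistance $2(M-1)/(M\Delta)\in[1/\Delta,2/\Delta]$, by symmetry and Foster's theorem. Hence $\sigma_e\asymp\epsilon/(\Delta N)$ and $J_1\asymp\epsilon\Sigma^{-1}$.

Contracting one link leaves effective resistance at least $1/\Delta$ across any other, because one endpoint of the latter still has degree $\Delta$. So the vectors of distinct links have squared cosine at most $1/2$ in the metric $\Sigma$. On a single link, rounds $n$ and $n'$ have distance at least $c|n-n'|/N$. For small $\epsilon$, these facts and (6) give
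$$\sum_{e':\,v_{e'}\ne v_e}\sigma_{e'}\ln_+\big(1/|v_e-v_{e'}|_\Sigma\big)\le C .$$
By (7), $J_2\preceq CJ_1$. Taking $\epsilon$ to be a small absolute constant, Theorem 2 yields
$$S\asymp\frac{L^{-1}\otimes I_2}{\Delta N^2}\asymp\frac{J_0^{-1}}{\Delta N}.$$
Here $\chi\le4/(\Delta N)$, so the asynchronous estimator of Theorem 1 has the optimal order. The gain $N$ over least squares is familiar from a single link, while the gain $\Delta$ comes from the network.

**Parallel relays.** Join node 2 to the reference by $m$ disjoint two-hop paths, take $N=1$, and estimate offsets only. Use the coordinates $\theta_2$ and $\theta_i-\theta_2/2$ for the relays $i$. Take
$$\Sigma=\operatorname{diag}(\gamma^2,1/64,\dots,1/64),\qquad\gamma^2=1/(8m\ln m).$$
All $\sigma_e$ equal $\sigma=(1/64+\gamma^2/4)^{1/2}$. For large $m$,
$$J_1=\sigma^{-1}\operatorname{diag}(m,4,\dots,4),\qquad J_2=\operatorname{diag}\big(4m\ln(\sigma/\gamma),0,\dots,0\big).$$
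Theorem 2 then applies with $\beta=1/5$, and the minimax MSE of $\theta_2$ is of order $1/(m\ln m)$. This agrees with the classical rate for a density that vanishes linearly at its endpoint [11]. Omitting $J_2$ would predict $1/m$, so the pair term is necessary.

This example also shows why the exchange must be two-way. Direct both packets of each link toward the relay. The law of $G$ is unchanged. After the relay offsets are eliminated, however, each path measures $\theta_2$ in Laplace noise, which has finite Fisher information. The optimal MSE is then of order $1/m$.

## VI. Conclusions

For calibrated two-way exchange with exponential delays, the optimal error matrix is comparable on every network to the expected inverse of the random matrix (2), and to any solution of $J(\Sigma)=\Sigma^{-1}$. The constants are absolute, and we have not tried to optimize them. The limit is attained by the Pitman estimator. The asynchronous algorithm attains its order on regular edge-transitive networks, and finding a comparably simple algorithm that does so on all networks remains open.

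## Appendix: Derivation of the Bound (19)

Fix $u\ne0$, write $\partial_e=\partial/\partial z_e$, and put
$$\phi_e=a_e^TGu,\qquad\psi_e=\phi_e/z_e,\qquad P_{ek}=a_e^TGa_k/(z_ez_k).$$
The matrix $P$ is an orthogonal projection, and $\sum_e\psi_e^2=u^TGu=O(|z|^2)$. Differentiating (2) gives
$$\partial_k\phi_e=2P_{ek}\psi_k\,z_e/z_k . \tag{21}$$
Polynomials in the entries of $z$, $\psi$ and $P$ are polynomially bounded in $z$, and this class is preserved by each operator $z_e\partial_e$.

Let $\mathcal D_e=\partial_e+(p-1)/z_e-1$. If $g$ and $z_e\partial_eg$ are polynomially bounded, integration by parts gives
$$\mathbb E\,\mathcal D_e(z_eg)=0 . \tag{22}$$
Define
$$\zeta=\sum_e\mathcal D_e\phi_e=\sum_e(2P_{ee}+p-1-z_e)\psi_e .$$
Applying (22) to $\psi_eg$ and summing over $e$, we obtain
$$\mathbb E[g\zeta]=-\sum_e\mathbb E[\phi_e\partial_eg]. \tag{23}$$

Take $g=\zeta$ in (23), and put
$$b_k=\sum_e\phi_e\partial_e\phi_k=2z_k\sum_eP_{ek}\psi_e^2 .$$
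The product rule gives
$$-\sum_e\phi_e\partial_e\zeta=-\sum_k\mathcal D_kb_k+\sum_{e,k}\partial_k\phi_e\,\partial_e\phi_k+(p-1)\sum_e\psi_e^2 .$$
The first sum on the right has mean zero by (22). By (21), the second equals
$$4\sum_{e,k}P_{ek}^2\psi_e\psi_k\le4\sum_eP_{ee}\psi_e^2\le4u^TGu .$$
Hence $\mathbb E\zeta^2\le(p+3)\,\mathbb E\,u^TGu$.

Now let $x\sim\mathcal N(0,\tau^{-1}I)$ be independent of $z$. For a smooth, compactly supported estimator $\Theta(y)$, (23) and Gaussian integration by parts give
$$\mathbb E\big[(u^Tx-\Theta(y))(\zeta+\tau x^TGu)\big]=\mathbb E\,u^TGu ,$$
because the two terms containing $\nabla\Theta$ cancel. By density, this identity holds for every square-integrable $\Theta(y)$. The Cauchy-Schwarz inequality then bounds the Bayes risk from below by
$$\frac{(\mathbb E\,u^TGu)^2}{(p+3)\,\mathbb E\,u^TGu+\tau\,\mathbb E|Gu|^2}.$$
Letting $\tau\to0$ and using Lemma 1 proves (19). ■

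## References

[1] J. Du and Y.-C. Wu, "Distributed clock skew and offset estimation in wireless sensor networks: Asynchronous algorithm and convergence analysis," arXiv:1607.03830.

[2] R. Karp, J. Elson, D. Estrin, and S. Shenker, "Optimal and global time synchronization in sensornets," CENS Tech. Rep., 2003.

[3] P. Barooah and J. P. Hespanha, "Estimation from relative measurements: Electrical analogy and large graphs," *IEEE Trans. Signal Process.*, 2008.

[4] D. R. Jeske, "On maximum-likelihood estimation of clock offset," *IEEE Trans. Commun.*, 2005.

[5] A. Guruswamy, R. S. Blum, S. Kishore, and M. Bordogna, "Minimax optimum estimators for phase synchronization in IEEE 1588," *IEEE Trans. Commun.*, 2015.

[6] D. Zennaro et al., "Network-wide clock synchronization via message passing with exponentially distributed link delays," *IEEE Trans. Commun.*, 2013.

[7] B. Luo, L. Cheng, and Y.-C. Wu, "Fully distributed clock synchronization in wireless sensor networks under exponential delays," *Signal Process.*, 2016.

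[8] R. L. Smith, "Nonregular regression," *Biometrika*, 1994.

[9] Y. Lin, R. Martin, and M. Yang, "On optimal designs for non-regular models," arXiv:1802.10024.

[10] Y. Yi and M. Neykov, "Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise," arXiv:2108.07630.

[11] M. Woodroofe, "Maximum likelihood estimation of a translation parameter of a truncated distribution," *Ann. Math. Statist.*, 1972.

[12] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," *Proc. STOC*, 2015.

[13] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, 1976.

[14] S. G. Bobkov and M. Ledoux, "From Brunn-Minkowski to Brascamp-Lieb and to logarithmic Sobolev inequalities," *Geom. Funct. Anal.*, 2000.

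[15] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, 2011.

[16] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, 2009.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound," *Bernoulli*, 1995.

[18] A. Laddha, Y. T. Lee, and S. Vempala, "Strong self-concordance and sampling," *Proc. STOC*, 2020.

[19] S. Rangan and V. K. Goyal, "Recursive consistent estimation with bounded noise," *IEEE Trans. Inf. Theory*, 2001.

[20] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

[21] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.
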